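\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}

\title{Kicked feedforward chains of slow-fast FitzHugh-Nagumo neurons:\\ a sharp threshold for global stability,\\ and arbitrarily long mixed-mode oscillations near the fold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns a feedforward chain of excitable FitzHugh-Nagumo cells with cubic nonlinearity, whose first cell receives kicks of size $A$ with period $\alpha$. Ambrosio and Mintchev obtained a locally stable periodic traveling wave when $\alpha$ is sufficiently large and the timescale ratio $\eps$ is small. For every suprathreshold kick size, apart from one borderline value, we give an explicit period $\alpha_c$ with the following property. If $\alpha>\alpha_c$ and $\eps>0$ is small, the wave is the only periodic solution, and each cell converges to it exponentially from every initial state of the chain. The value $\alpha_c$ cannot be lowered: just below it, and for small $\eps$, the first cell has either a topological horseshoe or a periodic solution that never fires. We also answer a question of the same authors, in the regime where the rest state is at distance of order $\sqrt\eps$ from the fold and the kick is of order $\eps$, under explicit inequalities on the two scaled parameters. For each fixed small $\eps$ and every $n\ge1$, there is an interval of periods on which the first cell, started from rest, converges to a stable mixed-mode oscillation with $n$ spikes and one small reset.
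\end{abstract}

\section{Introduction}

A nerve cell that is stimulated slowly fires once per stimulus. Under faster stimulation it skips beats, and its long-term rhythm may depend on its initial state. The FitzHugh-Nagumo (FHN) equations \cite{Fit,Nag} are a standard setting for the study of this transition. Alexander, Doedel and Othmer \cite{ADO} reduced the singular limit of a forced excitable system to a set-valued circle map. Othmer, Watanabe and Xie \cite{XOW,OX} analyzed harmonic and subharmonic responses, bistability and chaos for a piecewise-linear model under step forcing. Pulse trains have been studied by means of one-dimensional maps and numerics in \cite{DS,CO,Cyt}; see \cite{CO} in particular for period adding. For models with a reset rule, period-adding and period-incrementing structures are established in \cite{GKC,Rub}.

For feedforward networks, Fernandez and Mintchev \cite{FM} proved global stability of traveling waves in chains of idealized phase oscillators, and Stewart and Wood \cite{SW} examined the Floquet stability of waves in smoothly coupled chains of model neurons. The model considered here is due to Ambrosio and Mintchev \cite{AM}. Its cells $S_j$, $j\ge1$, obey
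\begin{equation}\label{FFC}
\eps \dot u_j=f(u_j)-v_j,\qquad \dot v_j=u_j-c-A\sum_n\delta(t-t_j^n),\qquad f(u)=3u-u^3. \tag{FHN FFC}
\end{equation}
The first cell is kicked at the times $t_1^n=n\alpha$, $n\ge0$. For $j\ge2$, the times $t_j^n$ are the \emph{spikes} of $S_{j-1}$, that is, the instants at which $u_{j-1}=0$ and $v_{j-1}<0$. Each kick lowers $v_j$ by $A$. Small random perturbations of periodically kicked systems, on finite time intervals, are treated in \cite{KP}.

To our knowledge, the strongest results on the long-term behavior of \eqref{FFC} are those of \cite{AM}. For sufficiently large $A$ and $\alpha$ and small $\eps$, they give an $\alpha$-periodic traveling wave (TW) and its local stability (Propositions 3 and 7 and Corollary 6 of the arXiv version). No value is given for the required size of $\alpha$. Uniqueness is obtained only for $\eps=0$, and Remark 5 there points out that the argument does not cover $\eps>0$. At shorter periods, \cite{AM} constructs, for $\eps=0$, a mixed-mode oscillation (MMO) with one large and one small loop. It finds longer MMOs numerically, and it asks whether the number of large loops before a reset can be made arbitrarily large by adjusting $\alpha$.

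The present article proves uniqueness and global stability of the wave for small $\eps>0$, determines the threshold in $\alpha$ above which this holds, and answers the question on MMOs in a regime where the rest state is close to the fold.

\subsection{Notation and basic properties of a single cell}

Let $\Phi_t$ be the flow of an unkicked cell, let $J(u,v)=(u,v-A)$, and let $P_\alpha=\Phi_\alpha\circ J$. Thus $P_\alpha$ takes the state just before a kick to the state just before the next one. Between kicks the solution is analytic in $t$ and $u\not\equiv0$. Hence each cell spikes finitely often in finite time, and the chain has a unique solution $(\varphi_j)_{j\geq1}$, $\varphi_j=(u_j,v_j)$, for any initial data.

The critical manifold $v=f(u)$ has three branches: $u_-(v)\le-1$ for $v\ge-2$, $u_0(v)\in[-1,1]$ for $|v|\le2$, and $u_+(v)\ge1$ for $v\le2$. The two outer branches attract the fast flow, with open basins
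\[
\cB_-=\{v>2\}\cup\{-2<v\le2,\ u<u_0(v)\},\qquad
\cB_+=\{v<-2\}\cup\{-2\le v<2,\ u>u_0(v)\}.
\]
The complement $\cS$ of these basins consists of the middle branch and the rays $\{v=-2,\ u\le-1\}$ and $\{v=2,\ u\ge1\}$.

We use Tikhonov's theorem \cite{Tik} in the following form. A solution starting in a compact subset of $\cB_\pm$ enters any prescribed neighborhood of the branch $u_\pm$ in time $O(\eps)$. It then stays there, and $v$ converges as $\eps\to0$ to the solution of $\dot v=u_\pm(v)-c$, on any compact time interval on which the latter avoids the fold. This is uniform in the initial point and locally uniform in $c$.

As in \cite{AM}, we measure perturbations by $|\xi|_\eps^2=\eps\xi_1^2+\xi_2^2$. Solutions of the variational equation satisfy
\begin{equation}\label{var}
\frac{d}{dt}|\xi|_\eps^2=2f'(u)\,\xi_1^2\le\frac{2\max(f'(u),0)}{\eps}\,|\xi|_\eps^2 .
\end{equation}
The letters $C$ and $\kappa$ denote positive constants independent of $\eps$, and $o(1)$ refers to $\eps\to0$.

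\subsection{Plan for the paper}

Section~\ref{sec:main} states the results. Section~\ref{sec:TW} proves uniqueness and global stability of the wave, and Section~\ref{sec:sharp} shows that the threshold cannot be lowered. Section~\ref{sec:MMO} constructs the long MMOs. Section~\ref{sec:concl} lists what remains open.

\section{Main results}\label{sec:main}

\subsection{Low frequencies}

In Theorems~\ref{T1} and~\ref{T2} the parameters $c$ and $A$ are fixed, with
\begin{equation}\label{H}
c<-1,\qquad A>f(c)+2,\qquad A\ne4. \tag{H}
\end{equation}
The first two conditions say that the cell is excitable and that a kick from rest clears the lower fold. Note that $A<4$ forces $c>-2$.

Let $\ell(t;w)$ solve $\dot\ell=u_-(\ell)-c$ with $\ell(0;w)=w\ge-2$, and write $\ell(t)=\ell(t;2)$. These functions tend monotonically to $f(c)$. The travel times along the right and middle branches are
\[
R(w)=\int_w^2\frac{dv}{u_+(v)-c},\qquad M=\int_{-2}^2\frac{dv}{u_0(v)-c}.
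\]
If $A<4$, a kick on the left branch clears the fold exactly when $v<x_*:=A-2$. The time needed to descend to this level is
\[
D=\int_{x_*}^2\frac{dv}{c-u_-(v)},\qquad\text{so that }\ell(D)=x_* .
\]
Define
\[
\alpha_*=R(-2)+D,\quad \alpha_c=M+D\quad\text{if }A<4;\qquad\qquad \alpha_*=\alpha_c=R(2-A)\quad\text{if }A>4 ,
\]
and put $\mu=|2+c|/(2-c)<1$. We show below that $\alpha_*<\alpha_c$ when $A<4$, and that for $\alpha>\alpha_*$ the equation $x=\ell(\alpha-R(x-A))$ has a unique solution $x_\alpha<A-2$.

\begin{thm}\label{T1}
Assume \eqref{H} and let $\lambda\in(\mu,1)$.

\emph{(a)} Let $\bar\alpha>\alpha_*$. There is $\eps_0>0$ such that, for $0<\eps<\eps_0$ and all $\alpha\ge\bar\alpha$, the cell $S_1$ has a locally exponentially stable $\alpha$-periodic solution $\psi$ with one spike per period. Let $z^*$ be its state just before a kick and $\beta$ the delay from kick to spike. Then $\varphi_j(t)=\psi(t-(j-1)\beta)$ is a TW of the chain and, uniformly in $\alpha\geq\bar\alpha$,
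\[
z^*=(u_-(x_\alpha),x_\alpha)+o(1),\qquad
\beta=\eps\int_{u_-(x_\alpha)}^0\frac{du}{f(u)-x_\alpha+A}+o(\eps).
\]

\emph{(b)} If $\bar\alpha>\alpha_c$, then $\eps_0$ can be chosen so that this wave is globally attracting. That is, for every initial state of the chain and every $j$, the kicks received by $S_j$ can be numbered consecutively so that, as $n\to\infty$,
\[
t_j^n=n\alpha+(j-1)\beta+O(\lambda^n),\qquad \varphi_j(t_j^n-)=z^*+O(\lambda^n).
\]
In particular, the wave is the only periodic solution of the chain.
\end{thm}

The constants in $O(\lambda^n)$ may depend on $j$, the parameters and the initial state. The number $\eps_0$ depends only on $c$, $A$, $\bar\alpha$ and $\lambda$. All the integrals defining the thresholds become elementary under the substitution $v=f(u)$; Table~\ref{tab} gives an example.

\begin{table}[h]
\centering
\caption{Approximate values for $c=-1.2$ and $A=1$, the choice made in the simulations of \cite{AM}.}\label{tab}
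\medskip
\begin{tabular}{|c|c|c|c|c|c|}\hline
$R(-2)$ & $M$ & $D$ & $\alpha_*$ & $\alpha_c$ & $\mu$\\ \hline
$1.395$ & $4.035$ & $5.324$ & $6.719$ & $9.359$ & $0.25$\\ \hline
\end{tabular}
\end{table}

\subsection{Higher frequencies}

The next result shows that $\alpha_c$ cannot be replaced by a smaller number in Theorem~\ref{T1}(b).

\begin{thm}\label{T2}
Assume \eqref{H}.

\emph{(a)} Let $A<4$ and $\max(\alpha_*,M)<\alpha<\alpha_c$. For all sufficiently small $\eps>0$, the map $P_\alpha$ has a compact invariant set on which it is semiconjugate onto the full shift on two symbols, and every periodic symbol sequence comes from a periodic point of the same period. The cell $S_1$ has infinitely many periodic solutions, at least three of which have period $\alpha$.

\emph{(b)} Let $A>4$ and $0<\alpha<\alpha_c$. For all sufficiently small $\eps>0$, the cell $S_1$ has an $\alpha$-periodic solution without spikes.
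\end{thm}

We say that a solution of $S_1$ has \emph{pattern $n^1$} if it repeats the following cycle: $n$ consecutive kicks produce one spike each, and the next kick produces none.

\begin{thm}\label{T3}
Fix $\gamma>1$, $a\ge\gamma^2+3\gamma$ and $\eta>0$, and set
\begin{equation}\label{scal}
c=-1-\frac{\gamma\sqrt\eps}{3},\qquad A=\frac{a\eps}{3}.
\end{equation}
For every sufficiently small $\eps>0$ there is an infinite sequence $\alpha^{(1)}<\alpha^{(2)}<\cdots$ which, together with its limit $\alpha^{(\infty)}$, lies in $(9-\eta,9+\eta)$ and has the following properties.

\emph{(a)} For each $n\ge1$ and all $\alpha$ in an open interval around $\alpha^{(n)}$, the cell $S_1$ has an exponentially stable $(n+1)\alpha$-periodic solution with pattern $n^1$. Its small loop has amplitude $O(\sqrt\eps)$. The solution starting from rest has pattern $n^1$ and converges to this periodic solution.

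\emph{(b)} For $\alpha=\alpha^{(\infty)}$, the solution starting from rest spikes after every kick and converges to an $\alpha$-periodic solution.
\end{thm}

The smallness required of $\eps$ does not depend on $n$. Thus one fixed cell produces arbitrarily long runs of spikes when only the period is varied. The values $(\eps,c,A)=(0.1,-1.2,1)$ used in \cite{AM} correspond to $\gamma\approx1.90$ and $a=30$, which satisfy both inequalities. We do not claim that $\eps=0.1$ is small enough for any of the three theorems.

\section{Uniqueness and global stability of the $\alpha$-periodic TW}\label{sec:TW}

We first confine the dynamics to a bounded set.

\begin{lem}\label{absorb}
Let $\tau>0$. There is a compact rectangle $B$, independent of $\eps\in(0,1]$, such that every solution of a cell whose kicks are at least $\tau$ apart eventually remains in $B$. In the absence of kicks, solutions starting in a bounded set remain in a bounded set independent of $\eps$.
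\end{lem}

\begin{proof}
Put $y=u-c$, $x=v-f(c)$, $E=\eps y^2+x^2$ and $\chi(x)=x(1+x^2)^{-1/3}$. Then $|\chi|\le|x|^{1/3}$, $0<\chi'\le1$ and $x\chi\ge|x|^{4/3}-1$. By Young's inequality,
\begin{align*}
\dot E&=2y\,(f(u)-f(c))\le C-y^4,\\
\frac{d}{dt}(\eps y\chi)&=(f(u)-f(c)-x)\chi+\eps y^2\chi'\le-\tfrac12|x|^{4/3}+C(1+y^4).
\end{align*}
For a small fixed $\delta\in(0,1)$, the function $W=1+E+\delta\eps y\chi$ lies between $\frac12(1+E)$ and $\frac32(1+E)$, and it satisfies $\dot W\le C-\kappa W^{2/3}$. So $\omega=\sqrt W$ obeys $\dot\omega\le C-\kappa\omega^{1/3}$. A kick raises $\omega$ by at most a constant $C_1$. Since $\dot\omega\le-(C_1+1)/\tau$ for large $\omega$, both assertions hold for $\omega$, and hence for $v$. Once $|v|$ is bounded, a fixed strip $|u|\le C$ is reached in finite time and is forward invariant.
\end{proof}

\subsection*{The limit $\eps\to0$}

A global statement has to account for solutions that follow the middle branch, the canards of \cite{Ben}. The following description of all possible limits is classical in substance. We include a proof because we need it on the whole half-line.

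\begin{lem}\label{limit}
Let $c<-1$, $\eps_i\to0$ and $z_i\to z=(u^\circ,w)$, and let $(u_i,v_i)$ be the unkicked solution from $z_i$ with $\eps=\eps_i$. Along a subsequence, $v_i$ converges uniformly on $[0,\infty)$ to a function $\bar v$, and there are $0\le t_1\le t_2<\infty$ such that $u_i$ converges to
\[
\bar u=u_0(\bar v)\ \text{on }(0,t_1),\qquad \bar u=u_+(\bar v)\ \text{on }(t_1,t_2),\qquad \bar u=u_-(\bar v)\ \text{on }(t_2,\infty),
\]
uniformly away from $0$, $t_1$ and $t_2$. On these intervals $\dot{\bar v}=\bar u-c$. If $t_2>t_1$, then $\bar v(t_2)=2$. If $z\in\cB_-$, then $t_2=0$. If $z\in\cB_+$, then $t_1=0$ and $t_2=R(w)$.
\end{lem}

\begin{proof}
By Lemma~\ref{absorb} the $v_i$ are uniformly Lipschitz, so a subsequence converges locally uniformly.

Let $z\in\cB_-$. Tikhonov's theorem gives the claim on bounded intervals. For $0<\rho<f(c)+2$ the set $\{u\le-1,\ E\le\rho^2\}$ is forward invariant, because $\dot E\le0$ in it and $\dot u<0$ on its side $u=-1$. For large $i$ the solution lies in this set after a time that depends only on $z$ and $\rho$. Hence $v_i$ converges uniformly on $[0,\infty)$. Tikhonov's theorem, restarted at time $t-1$, then gives $u_i(t)-u_-(v_i(t))\to0$ uniformly for large $t$.

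Let $z\in\cB_+$. Tikhonov's theorem applies on $[0,t_2)$, where $t_2=R(w)$. Suppose that $u_i>0$ on $[t_2-\delta,t_2+\delta]$ for infinitely many $i$. Then $\dot{\bar v}\ge1$ there, so $\bar v(t_2+\delta/2)>2$. The previous case gives $u_i(t_2+\delta)<-1$ for large $i$, a contradiction. Hence there are times tending to $t_2$ at which $u_i\le0$. The corresponding points lie in a compact subset of $\cB_-$, and the previous case applies from there on.

Let $z\in\cS$, and let $\tau_i^k$ be the first time at which the distance to $\cS$ reaches $1/k$. By a diagonal argument we may assume that $\tau_i^k\to\tau^k\in[0,\infty]$ for every $k$, and that the exit points converge when $\tau^k<\infty$. Put $t_1=\inf_k\tau^k$. On compact subsets of $[0,t_1)$ the distance to $\cS$ tends to zero. Near the two rays, and away from the folds, $\eps\dot u$ is bounded away from zero and points toward the fold. Therefore $u_i\to u_0(\bar v)$ locally uniformly on $(0,t_1)$. On this interval $\dot{\bar v}\ge-1-c>0$, so $t_1$ is finite. After each finite time $\tau^k$ one of the first two cases applies, and we let $k\to\infty$.
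\end{proof}

We call $(\bar u,\bar v)$ a \emph{singular limit} from $z$. By compactness, a bound satisfied by all singular limits from a compact set holds for the true solutions up to a uniform error $o(1)$. We use this without further comment.

\begin{lem}\label{slowest}
Let $-2<c<-1$. Then $R(-6)<M$. Every singular limit with $-6\le w\le2$ satisfies $t_2\le M$ and
\[
\ell(t-M;-2)\le\bar v(t)\le\ell(t-M)\qquad(t\ge M).
\]
\end{lem}

\begin{proof}
Put $k=-c$. Since $u_0$ is odd, $kM=\int_{-2}^2k^2(k^2-u_0^2)^{-1}dv$, which decreases in $k$. The quantity $kR(-6)=\int_{-6}^2k(k+u_+)^{-1}dv$ increases in $k$. It is therefore enough to compare them at $k=2$. There $M=12-9\log3>2.11$, while $f(2.36)<-6$ gives
\[
R(-6)<3\Big[\tfrac12u^2-2u+3\log(u+2)\Big]_1^{2.36}<2.06 .
\]
If $-6\le w<-2$, then $t_2=R(w)<M$. If $|w|\le2$, then $|\bar v|\le2$ and $\dot{\bar v}\ge u_0(\bar v)-c$ on $(0,t_2)$, so again $t_2\le M$. In both cases $|\bar v(t_2)|\le2$. The bounds follow by comparison, since $\ell(\cdot;-2)$ increases and $\ell$ decreases.
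\end{proof}

In particular $\alpha_*<\alpha_c$ when $A<4$.

\subsection*{The case $\eps>0$}

After a spike, a cell remembers its initial state only through a time shift, up to an exponentially small error. The second derivatives in the next lemma are needed only in Section~\ref{sec:MMO}.

\begin{lem}\label{phase}
Let $c<-1$, let $I\subset(-\infty,-1]$ be a compact interval, and fix $w_0\in I$ and $t_0>0$. For small $\eps$ and $w\in I$, the solution from $(0,w)$ first reaches $v=0$ at a time $\theta(w)$, and uniformly on $I$
\[
\theta=R(w)-R(0)+o(1),\qquad \theta'=-\frac1{u_+(w)-c}+o(1),\qquad \theta''=O(1/\eps).
\]
With $\Gamma(t)=\Phi_{\theta(w_0)+t}(0,w_0)$ we have
\[
\Phi_{\theta(w)+t}(0,w)=\Gamma(t)+\varrho(t,w),\qquad \|\varrho\|_{C^2([0,t_0]\times I)}\le e^{-\kappa/\eps}.
\]
\end{lem}

\begin{proof}
While $v<0$ the solution stays in $u\ge0$, so we may write $u=u(v;w)$, where
\[
\eps\,\partial_vu=g(u,v):=\frac{f(u)-v}{u-c},\qquad u(w;w)=0,\qquad \theta(w)=\int_w^0\frac{dv}{u-c}.
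\]
Tikhonov's theorem gives the limit of $\theta$. With $\sigma=(v-w)/\eps$, it also shows that $g_u$ is bounded along the solution, and that $g_u\le-\kappa$ once $\sigma$ exceeds a fixed constant. The derivatives $q=\partial_wu$ and $q_2=\partial_w^2u$ solve
\[
\eps\,\partial_vq=g_uq,\qquad \eps\,\partial_vq_2=g_uq_2+g_{uu}q^2,
\]
with $q=-g(0,w)/\eps$ and $q_2=O(\eps^{-2})$ at $v=w$. Hence
\begin{equation}\label{qb}
\eps|q|+\eps^2|q_2|\le Ce^{-\kappa\sigma}.
\end{equation}
Now $\theta'=1/c-\int_w^0q\,(u-c)^{-2}dv$. Differentiating once more and using \eqref{qb} gives $\theta''=O(1/\eps)$.

On bounded $\sigma$-intervals, $u$ converges to the solution of $\tilde u'=g(\tilde u,w)$, $\tilde u(0)=0$, and $\eps q$ converges to $-\tilde u'$. By \eqref{qb} and dominated convergence,
\[
\theta'\to\frac1c+\int_0^\infty\frac{\tilde u'\,d\sigma}{(\tilde u-c)^2}=-\frac1{u_+(w)-c}.
\]

By \eqref{qb}, the arrival point $\hat u(w)=u(0;w)$ has first and second derivatives of size $O(e^{-\kappa/\eps})$. Along the solution from $(\hat u(w),0)$, Lemma~\ref{limit} shows that $|u|>1$ outside a set of times of length $o(1)$. So $\int_0^{t_0}\max(f'(u),0)\,dt=o(1)$. By \eqref{var}, the variational flow forward between any two times in $[0,t_0]$ has norm at most $e^{o(1)/\eps}$. Variation of constants gives the same type of bound for the second derivatives of $\Phi_t$, and derivatives in $t$ cost only powers of $1/\eps$. The estimate for $\varrho(t,w)=\Phi_t(\hat u(w),0)-\Phi_t(\hat u(w_0),0)$ follows, with a smaller $\kappa$.
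\end{proof}

\begin{prop}\label{contr}
Let $c<-1$, $\lambda'\in(\mu,1)$ and $\delta>0$, and let $N$ be a compact rectangle in $\{u\le-1,\ v<A-2\}$. For small $\eps$ and $z=(u,x)\in N$, the unkicked solution from $Jz$ has exactly one spike. It occurs at a time
\[
\beta(z)=\eps\int_u^0\frac{ds}{f(s)-x+A}+O(\eps^2)
\]
that depends smoothly on $z$. Moreover, in the operator norm of $|\cdot|_\eps$,
\[
\|DP_t(z)\|_\eps\le\lambda'\qquad\text{for all }t\ge R(x-A)+\delta .
\]
\end{prop}

\begin{proof}
Up to the line $u=0$ we use $u$ as the independent variable:
\[
\frac{dv}{du}=\frac{\eps(u-c)}{f(u)-v},\qquad\frac{dt}{du}=\frac{\eps}{f(u)-v}.
\]
The denominator is bounded below, since $f\ge-2$ on $u\le0$. This gives the formula for $\beta(z)$. It also shows that $\beta(z)=O(\eps)$ and that the arrival height is $w(z)=x-A+O(\eps)$, both in $C^1$. The solution cannot return to $u=0$ while $v<0$. By Lemma~\ref{limit} it next meets that line with $v$ close to $2$, and then remains in $u<-1$. So there is no second spike.

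Put $\Theta(z)=\beta(z)+\theta(w(z))$. If $|\xi|_\eps\le1$, then $|\xi_1|\le\eps^{-1/2}$ and $|\xi_2|\le1$. Since $u_+(x-A)>2$, Lemma~\ref{phase} gives
\[
|\nabla\Theta\cdot\xi|\le\frac1{2-c}+o(1).
\]
Fix $z$ and consider the time $t=R(x-A)+\delta$. By the same lemma,
\[
DP_t(z)\xi=-\dot\Gamma(t-\Theta)\,(\nabla\Theta\cdot\xi)+O(e^{-\kappa/\eps}).
\]
At time $t-\Theta$, the orbit $\Gamma$ has followed the left branch for a time at least $\delta/2$. Its $u$-coordinate lies between $-2$ and $c$, up to $o(1)$. The equation $\eps\ddot u=f'(u)\dot u-(u-c)$, with $f'(u)\le-\kappa$ during that time, shows that $\dot u=O(1)$. Hence
\[
|\dot\Gamma(t-\Theta)|_\eps=|u-c|+o(1)\le|2+c|+o(1),
\]
and $\|DP_t(z)\|_\eps\le\mu+o(1)$. At all later times $u<-1$, so by \eqref{var} the norm does not increase.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
\textbf{The limiting map.} Put $F_\alpha(x)=\ell(\alpha-R(x-A))$ for those $x<A-2$ with $R(x-A)\le\alpha$. Since $|\dot\ell|\le|2+c|$ and $|R'(x-A)|\le1/(2-c)$, we have $|F_\alpha'|\le\mu$.

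Let $t_*=D$ if $A<4$, and $t_*=0$ if $A>4$. The function $t\mapsto t+R(\ell(t)-A)$ has derivative in $[1-\mu,1+\mu]$ on $[t_*,\infty)$, and equals $\alpha_*$ at $t_*$. For $\alpha\ge\bar\alpha>\alpha_*$ it takes the value $\alpha$ at a unique time $t_\alpha\ge t_*+(\bar\alpha-\alpha_*)/2$. Then $x_\alpha=\ell(t_\alpha)$ is the fixed point of $F_\alpha$. It lies between $2$ and $f(c)$, and both $A-2-x_\alpha$ and $\alpha-R(x_\alpha-A)$ are bounded below by positive constants, uniformly in $\alpha\ge\bar\alpha$.

\medskip\noindent\textbf{Existence and local stability.} Fix $\lambda'\in(\mu,\lambda)$. Below we choose a small $\delta>0$, then a much smaller $\delta'>0$, and finally $\eps_0$, all independently of $\alpha\ge\bar\alpha$. Let
\[
N_\alpha=[c-2,-1]\times[x_\alpha-\delta,x_\alpha+\delta].
\]
Take $B$ from Lemma~\ref{absorb} with $\tau=\bar\alpha/2$, enlarged so as to contain every $N_\alpha$.

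Suppose that $(u,x)\in B$, $|x-x_\alpha|\le\delta$ and $|t-\alpha|\le\delta'$. By Lemma~\ref{limit}, the point $P_t(u,x)$ is $o(1)$-close to the part of the left branch between $u=-2$ and $u=c$. Its $v$-coordinate is within $\mu\delta+C\delta'+o(1)<\delta$ of $x_\alpha$. Therefore
\begin{equation}\label{into}
P_t\big(B\cap\{|v-x_\alpha|\le\delta\}\big)\subset\operatorname{int}N_\alpha\qquad\text{for }|t-\alpha|\le\delta'.
\end{equation}
By Proposition~\ref{contr}, each of these maps $P_t$ is a $\lambda'$-contraction of the convex set $N_\alpha$. The fixed point $z^*=(u^*,x^*)$ of $P_\alpha$ gives $\psi$. The inequality $|x^*-x_\alpha|\le\mu|x^*-x_\alpha|+o(1)$ and Proposition~\ref{contr} yield the formulas for $z^*$ and $\beta=\beta(z^*)$. The solution $\psi$ is kicked at the times $n\alpha$ and spikes at the times $n\alpha+\beta$, so its translates form a TW. This proves (a).

\medskip\noindent\textbf{Global attraction for one cell.} Let $\bar\alpha>\alpha_c$. Consider a cell with arbitrary initial state, whose intervals $I_n$ between kicks tend to $\alpha$. Let $z_n$ be its state just before the $n$th kick, and let $x_n$ be the $v$-coordinate of $z_n$. We claim that $z_n\in N_\alpha$ for all large $n$.

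For large $n$ we have $|I_n-\alpha|\le\delta'$ and $z_n\in B$. Put $x^+=\max(2,f(c))$. Every singular limit satisfies $\bar v\le\max(w,x^+)$, so
\[
x_{n+1}\le\max(x_n-A,\,x^+)+o(1).
\]
Hence $x_n\le x^++\delta$ for large $n$.

Suppose that $A<4$, so that $x^+=2$. Every singular limit satisfies $\bar v(t)\ge\min(-2,\,w+(2-c)t)$. Also $(2-c)I_n>(1-c)M\ge4$. Thus
\[
x_{n+1}\ge\min(-2,\,x_n+4-A)-o(1),
\]
and $x_n\ge-2-\delta$ for large $n$. Then $x_n-A\in[-6,2]$, and Lemma~\ref{slowest} gives
\[
x_{n+1}\le\ell(\bar\alpha-\delta'-M)+o(1)\le x_*-\delta .
\]
The last inequality uses $\bar\alpha>M+D$. So $x_n$ eventually stays in $[-2-\delta,x_*-\delta]$. This interval contains $x_\alpha$, and $F_\alpha$ is defined on it because $R(x-A)<M<\alpha$ there.

Suppose instead that $A>4$. Then $x-A<-2$ for all $x\le x^++\delta$. Extend $F_\alpha$ by letting $F_\alpha(x)$ be the value $\bar v(\alpha)$ of the singular limit with $w=x-A$. This extension is continuous. Where $R(x-A)>\alpha$, it is given by $R(F_\alpha(x))=R(x-A)-\alpha$, and so
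\begin{equation}\label{right}
0<F_\alpha'(x)=\frac{u_+(F_\alpha(x))-c}{u_+(x-A)-c}<1 .
\end{equation}
Since $F_\alpha(x)\ge x-A+2\bar\alpha$ there, this derivative is bounded away from $1$ for $x$ in a bounded set.

In both cases, $x_n$ eventually lies in an interval containing $x_\alpha$ on which $F_\alpha$ has a Lipschitz constant $\lambda_0<1$ independent of $\alpha$ and $\delta$. Moreover $|x_{n+1}-F_\alpha(x_n)|\le C\delta'+o(1)$. Hence
\[
\limsup_{n\to\infty}|x_n-x_\alpha|\le\frac{C\delta'+o(1)}{1-\lambda_0}<\delta,
\]
and the claim follows from \eqref{into}.

\medskip\noindent\textbf{Propagation down the chain.} Now fix $\eps$ and $\alpha$. Suppose that $t_j^n=n\alpha+(j-1)\beta+O(\lambda^n)$, which is true for $j=1$. The claim applies to $S_j$, and for large $n$
\[
|z_{n+1}-z^*|_\eps\le\lambda'|z_n-z^*|_\eps+|P_{I_n}(z^*)-P_\alpha(z^*)|_\eps\le\lambda'|z_n-z^*|_\eps+O(\lambda^n).
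\]
As $\lambda'<\lambda$, we get $z_n=z^*+O(\lambda^n)$. Each late kick produces exactly one spike, at the time
\[
t_j^n+\beta(z_n)=n\alpha+j\beta+O(\lambda^n).
\]
This is the hypothesis for $S_{j+1}$, and the convergence follows by induction. A periodic solution that converges to the wave coincides with it.
\end{proof}

\section{Loss of global stability below $\alpha_c$}\label{sec:sharp}

For $A<4$, the obstruction comes from the canard that climbs the whole middle branch. Horseshoes created by canards are known in the forced van der Pol equation \cite{Hai}. The last step below is the usual covering argument, as in \cite{ZG}.

\begin{proof}[Proof of Theorem~\ref{T2}(a)]
Choose $r>0$ such that $u_-(\ell(\alpha-M;-2))<-1-r$. Since $\alpha>\alpha_*$, we can choose $\delta\in(0,f(c)+2)$ such that
\[
x_*-\delta>\max\{f(c),\ x_\alpha,\ \ell(\alpha-R(-2-\delta))\}.
\]
Let $Q=[-3,-1-r]\times[x_*-\delta,x_*+\delta]$. By Lemma~\ref{slowest}, for small $\eps$,
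\begin{equation}\label{lateral}
P_\alpha(Q)\subset(-3,-1-r)\times\R .
\end{equation}
The bottom edge of $Q$ is kicked into $\cB_+$, and its singular limits have $\bar v(\alpha)=\ell(\alpha-R(-2-\delta))$. The top edge is kicked into $\cB_-$, and its singular limits have $\bar v(\alpha)=\ell(\alpha;-2+\delta)<f(c)$. So $P_\alpha$ maps both edges strictly below $Q$.

We next find a curve between these edges that is mapped above $Q$. For the solution from $(-3,w)$, the number $\max_{[0,\alpha]}u$ depends continuously on $w$. It is greater than $1$ for $w=-2-\delta$ and less than $1$ for $w=-2+\delta$. Choose $w_\eps$ for which it equals $1$. By \eqref{lateral} the maximum is attained at an interior time, at which $v=f(1)=2$.

A singular limit of these solutions spends no time on the right branch, and it reaches $\bar v=2$. Since $f(c)<2$, it cannot reach this level along the left branch. Hence $\bar v(t_1)=2$, and in particular $t_1>0$. It follows that $w_\eps\to-2$, that $t_1=t_2=M$, and that
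\[
\bar v(\alpha)=\ell(\alpha-M)>\ell(D)=x_* .
\]
This value does not depend on $\delta$, so we may assume that it exceeds $x_*+\delta$.

The solution from $(-3,w_\eps)$ crosses the strip $-3\le u\le-1-r$ in time $O(\eps)$, along a graph $v=k_\eps(u)=-2+o(1)$. The graph of $k_\eps+A$ therefore cuts $Q$ into two closed topological rectangles $Q_0$ and $Q_1$, and $P_\alpha$ maps this graph strictly above $Q$.

Let $(i_k)_{k\in\mathbb Z/m\mathbb Z}$ be a periodic word in $\{0,1\}$. We seek points $z_k=(u_k,v_k)\in Q_{i_k}$ with $P_\alpha(z_k)=z_{k+1}$. By \eqref{lateral}, the function $[P_\alpha(z_{k-1})]_u-u_k$ has opposite signs when $z_k$ lies on the two lateral sides of $Q_{i_k}$. The function $[P_\alpha(z_k)]_v-v_{k+1}$ has opposite signs when $z_k$ lies on its top and bottom sides. The Poincar\'e-Miranda theorem on $\prod_kQ_{i_k}$ gives a common zero of these $2m$ functions.

The points whose full orbit lies in $Q$ form a compact set that avoids $Q_0\cap Q_1$. The itinerary map on this set is therefore continuous. Its image contains all periodic sequences, so it is the full shift. Finally, $Q_0$ and $Q_1$ each contain a fixed point, and the fixed point $z^*$ of Theorem~\ref{T1}(a) lies below $Q$.
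\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}(b)]
The function $R(x-A)-R(x)$ increases from $0$ to $\alpha_c$ as $x$ goes from $-\infty$ to $2$. So it equals $\alpha$ at some $x_0<2$. This is a fixed point of the map in \eqref{right}, and it is attracting. For small $\delta$ and then small $\eps$, Lemma~\ref{limit} shows that $P_\alpha$ maps the rectangle $[1,u_+(x_0)+1]\times[x_0-\delta,x_0+\delta]$ into itself. Brouwer's theorem gives a fixed point. Along the corresponding solution $v<2$, so $\dot u>0$ whenever $u=1$. Hence $u\ge1$ at all times, and there are no spikes.
\end{proof}

\section{Mixed-mode oscillations of arbitrary length at $S_1$}\label{sec:MMO}

We now assume \eqref{scal}. The numerical study in \cite{AM} attributes long MMOs to a delay near the lower fold that grows from one kick to the next. We show that this delay defines an increasing map of the phase. Long runs of spikes are slow passages of this map close to the diagonal, as in the intermittency of Pomeau and Manneville \cite{PM}. The main point is to control the true two-dimensional map uniformly in the length of the run.

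We use the standard rescaling at a singular Hopf point \cite{BE,KS},
\[
u=-1+\tfrac13\sqrt\eps\,U,\qquad v=-2+\tfrac13\eps V,\qquad t=\sqrt\eps\,\tau,\qquad\nu=\tfrac19\sqrt\eps .
\]
The equations become
\begin{equation}\label{resc}
U'=U^2-\nu U^3-V,\qquad V'=U+\gamma .
\end{equation}
A kick lowers $V$ by $a$, and the line $u=0$ becomes $U=1/(3\nu)$. The rest state $e_\eps$ tends to $e=(-\gamma,\gamma^2)$, which is a hyperbolic sink of the \emph{limit system} $\nu=0$.

Write $(X,Y)=(U,V)-e_\eps$. Then $X'=\phi(X)-Y$ and $Y'=X$, where $\phi(X)\ge-2\gamma X$ for $X\le0$. For every $\nu\ge0$ the wedge
\[
\cW=\{X<0,\ Y+\gamma X>0\}
\]
is forward invariant. Indeed $X'<0$ on its side $X=0$, and $(Y+\gamma X)'\ge(1-\gamma^2)X>0$ on its other side. Since $Y$ decreases in $\cW$, solutions in $\cW$ converge to the rest state.

Lemma~\ref{phase} remains valid under \eqref{scal}, with $c=-1$ in the limiting expressions. To see this, note that its proof, together with the argument of Lemma~\ref{limit} up to a time shortly after the downward jump, is uniform for $c\le-1$ near $-1$. After that jump $(u,v)$ is close to $(-2,2)$, and so lies in $\cW$. From then on $u<c<-1$, which is all that the rest of the proof requires. This also excludes a second spike. We use the lemma with $I=[-3,-1]$ and $w_0=-2$.

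\subsection*{The limit system}

\begin{lem}\label{incoming}
Let $t_\eps$ be the time at which $\Gamma$, after entering $\cW$, reaches $Y=1$. Let $\Lambda_\eps(s)$ be the point $\Gamma(t_\eps+\sqrt\eps\,s)$ in the coordinates $(U,V)$. Then $\theta(-2)+t_\eps\to9$. Every sequence $\eps_i\to0$ has a subsequence along which $\Lambda_\eps$ converges in $C^2_{\rm loc}(\R)$ to a solution $\Lambda=(\Lambda_1,\Lambda_2)$ of the limit system. It satisfies $\Lambda_1'\ge0$, $\Lambda_2'<0$ and $\Lambda(+\infty)=e$, and $\Lambda(s)-(0,a)\in\cW$ for all sufficiently negative $s$.
\end{lem}

\begin{proof}
In the original variables, $\eps\ddot u=f'(u)(\dot u-b(u))$, where $b(u)=(u-c)/f'(u)$. For $u<c$ we have $f'(u)<0$ and $0<b(u)<1/6$. So the condition $0<\dot u<1/6$ persists in $\cW$ once it holds. It holds by the time $\Gamma$ has descended to $v=1$, because on that stretch $f'(u)\le-\kappa$ and $b(u)$ stays in a compact subinterval of $(0,1/6)$. From then on $0<U'=3\dot u<1/2$.

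In particular $Y<\phi(X)\le C(X^2+|X|)$, so $Y'=X\le-\kappa\sqrt Y$ while $Y\ge1$. The descent from $v=-2+\delta$ to $Y=1$ therefore takes original time at most $C\sqrt\delta$. Before that, Tikhonov's theorem applies. Hence
\[
\theta(-2)+t_\eps\to\int_2^1\frac{f'(u)}{u+1}\,du+\int_{-2}^{-1}\frac{f'(u)}{u+1}\,du=\frac32+\frac{15}2=9 .
\]

In $\cW$ we have $|Y'|=|X|\le Y/\gamma$. So $\Lambda_\eps$ is bounded on compact intervals, and \eqref{resc} gives a convergent subsequence. The limit lies in the closure of $\cW$, has $Y(0)=1$, and satisfies $0\le U'\le1/2$. It has $X<0$, since $X=0$ would give $U'=-Y<0$. It converges to $e$ as $s\to+\infty$. As $s\to-\infty$, the bound $X\le-\kappa\sqrt Y$ gives $Y\to\infty$ and $X\to-\infty$. Finally, $U'\le1/2$ means that $Y\ge X^2-2\gamma X-1/2$, so $Y-a+\gamma X\to\infty$.
\end{proof}

It is enough to prove the conclusion of Theorem~\ref{T3} for all small $\eps$ along such a subsequence, since a sequence of counterexamples would contain one. We fix the subsequence and $\Lambda$ from now on.

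Say that a point $Z$ \emph{fires} if the solution of the limit system from $Z$ has $U'>0$ throughout and $U\to\infty$ in a finite time $T(Z)$. Write $h=U^2-V$. The open region $\mathcal E=\{U>\gamma,\ h>1\}$ is forward invariant for the limit system, because $h'=2Uh-U-\gamma$. In it $dh/dU\ge U-\gamma$, so solutions in $\mathcal E$ blow up, with $V=O(\log U)$. A solution that avoids $\mathcal E$ has $U'\le1$ for $U>\gamma$. Thus $Z$ fires exactly when its solution enters $\mathcal E$ while keeping $U'>0$. In particular, the firing points form an open set.

\begin{lem}\label{return}
Write $\alpha=\theta(-2)+t_\eps+\sqrt\eps\,p$. Let $Z$ range over a compact set of firing points and $p$ over a bounded set. For small $\eps$, the unkicked solution of the full system from $Z$ spikes exactly once, before time $\alpha$. In the coordinates $(U,V)$,
\[
\Phi_\alpha(Z)=\Lambda_\eps\big(p-T_\eps(Z)\big)+H_\eps(Z,p),
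\]
where $T_\eps\to T$ and $H_\eps\to0$ in $C^2$.
\end{lem}

\begin{proof}
It is enough to work near one firing point. Choose $U_1\ge\max(3,\gamma)$ so large that its limit solution reaches $U=U_1$ with $|V|<U_1^2/8$. For nearby points and small $\nu\ge0$, the time and the height $V_1$ of arrival at $U=U_1$ are smooth in $(Z,\nu)$.

For complex $V_1$ with $|V_1|\le U_1^2/4$, consider on $U_1\le U\le1/(3\nu)$ the equations
\[
\frac{dV}{dU}=\frac{U+\gamma}{U^2-\nu U^3-V},\qquad\frac{d\tau}{dU}=\frac1{U^2-\nu U^3-V}.
\]
While $|V|\le U^2/3$, the denominator has modulus at least $U^2/3$. Then $|V|\le U_1^2/4+6\log(U/U_1)<U^2/3$, so these bounds hold on the whole interval. The travel time and the final height are holomorphic in $V_1$. As $\nu\to0$, the travel time converges uniformly to its value for $\nu=0$, and the final height is $O(|\log\eps|)$.

By Cauchy's estimates, the rescaled time $T^0_\eps(Z)$ of the spike converges to $T$ in $C^2$, and its height in the original variables is $w(Z)=-2+O(\eps|\log\eps|)$ in $C^2$. Put
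\[
T_\eps(Z)=T^0_\eps(Z)+\frac{\theta(w(Z))-\theta(-2)}{\sqrt\eps}.
\]
Since $\theta'=O(1)$ and $\theta''=O(1/\eps)$, the last term is $O(\sqrt\eps\log^2\eps)$ in $C^2$. When the solution reaches $v=0$, the time remaining until $\alpha$ is $t_\eps+\sqrt\eps\,(p-T_\eps(Z))$. Lemma~\ref{phase} now gives the formula, with $H_\eps$ exponentially small.
\end{proof}

\begin{prop}\label{delay}
The point $e-(0,a)$ fires. Put $Z(s)=\Lambda(s)-(0,a)$. There is $s_*\in\R$ with the following properties.

\emph{(i)} For $s>s_*$ the point $Z(s)$ fires. The function $\cT(s)=T(Z(s))$ satisfies $\cT'<0$, tends to $\infty$ as $s\downarrow s_*$, and tends to $\cT_\infty=T(e-(0,a))$ as $s\to\infty$.

\emph{(ii)} For $s<s_*$ the solution of the limit system from $Z(s)$ converges to $e$.
\end{prop}

\begin{proof}
\textbf{The kick from rest.} Let $b=a-\gamma^2\ge3\gamma$, so that $e-(0,a)=(-\gamma,-b)$. While $V\le-b/2$ we have $dV/dU\le2(U+\gamma)/b$. So $V$ gains at most $4\gamma^2/b<b/2$ as $U$ goes from $-\gamma$ to $\gamma$. The solution then enters $\mathcal E$.

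\medskip\noindent\textbf{Three kinds of solutions.} We claim that a solution starting with $U'>0$ either fires, or converges to $e$, or is a \emph{canard}. By the last term we mean that it exists for all $\tau\ge0$, with $U'>0$, $U\to\infty$, and $h\le1$ whenever $U>\gamma$.

If $U'>0$ throughout and $U$ is unbounded, the solution fires or is a canard, according as it enters $\mathcal E$ or not. If $U'>0$ throughout and $U$ is bounded, then $V$ is eventually monotone. It is also bounded, since otherwise $|U'|\to\infty$. So the solution converges, necessarily to $e$. Suppose finally that $U'$ has a first zero. At any zero of $U'$ we have $U''=-(U+\gamma)\ne0$, so $U>-\gamma$ at the first one. Afterwards $U$ decreases and $V$ increases for as long as $U>-\gamma$. The solution then either converges to $e$, by the same argument, or crosses $U=-\gamma$ into $\cW$. This proves the claim.

\medskip\noindent\textbf{Proof of (i).} Let $s_*$ be the infimum of those $s$ for which all points of $Z([s,\infty))$ fire. It is finite, by openness of the firing set and Lemma~\ref{incoming}. At $Z(s)$ the vector field equals $(\Lambda_1'+a,\Lambda_2')$, so $U'>0$ there. The firing set and the basin of $e$ are open and disjoint. Hence the solution from $Z(s_*)$ is a canard. It exists for all time, so $\cT(s)\to\infty$ as $s\downarrow s_*$.

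For $s>s_*$, write the orbit of $Z(s)$ as a graph $V(U;s)$. At its initial point,
\begin{equation}\label{transv}
\partial_sV=\Lambda_2'-\Lambda_1'\,\frac{\Lambda_2'}{\Lambda_1'+a}=\frac{a\Lambda_2'}{\Lambda_1'+a}<0 .
\end{equation}
Since $\partial_sV$ solves a scalar homogeneous linear equation in $U$, it stays negative. Therefore
\[
\cT'(s)=-\frac{\Lambda_1'}{\Lambda_1'+a}+\int_{\Lambda_1(s)}^\infty\frac{\partial_sV}{(U^2-V)^2}\,dU<0 .
\]
Differentiation under the integral is justified by the bounds in the proof of Lemma~\ref{return}. The limit as $s\to\infty$ follows from the continuity of $T$.

\medskip\noindent\textbf{Proof of (ii).} Suppose that $s<s_*$ and that the solution from $Z(s)$ does not converge to $e$. Its orbit is then a graph $V(U;s)$ over $[\Lambda_1(s),\infty)$ on which $h>0$. The function $s'\mapsto V(\Lambda_1(s');s)-\Lambda_2(s')+a$ vanishes at $s'=s$. By the computation in \eqref{transv}, its derivative is positive at each of its zeros. So it is positive at $s'=s_*$, and this orbit lies above the canard from $Z(s_*)$.

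For $U>\gamma$, the values of $h$ on the two orbits thus satisfy $0<h_s<h_{s_*}\le1$. Their vertical distance $d=h_{s_*}-h_s$ is less than $1$. But it obeys
\[
\frac{\mathrm d}{\mathrm dU}\,d=\frac{(U+\gamma)\,d}{h_sh_{s_*}}\ge(U+\gamma)\,d,
\]
so it is unbounded. This is a contradiction.
\end{proof}

\subsection*{The case $\eps>0$}

In the limit, a spike updates the phase by $s\mapsto p-\cT(s)$. The rest state corresponds to $s=+\infty$, and a kick at a phase $s<s_*$ fails. We fix the constants
\[
\bar s=s_*+1,\qquad p_-=s_*-1+\cT_\infty,\qquad p_+=\bar s+\cT(\bar s)+1,\qquad S=p_+-\cT_\infty+1 .
\]
By Proposition~\ref{delay}(i) we can choose $\sigma$ and $\delta>0$ such that
\begin{equation}\label{sigma}
s_*<\sigma-\delta<\sigma+\delta<\bar s,\qquad p_+-\cT(\sigma+\delta)\le s_*-1 .
\end{equation}
From now on $p\in[p_-,p_+]$, and all estimates are uniform in $p$.

We represent a state just before a kick as $\Lambda_\eps(s)+r$, with $y=(s,r)\in\R\times\R^2$. The representation need not be unique. Let $\cD=[\sigma-\delta,S]\times\{|r|\le r_0\}$, where $r_0$ is small and fixed. By Lemma~\ref{return}, the map $P_\alpha$ is represented on $\cD$ by
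\[
\Psi(s,r)=(G,H)=\big(p-T_\eps(Z),\,H_\eps(Z,p)\big),\qquad Z=\Lambda_\eps(s)+r-(0,a).
\]
For some $m>0$ and all small $\eps$,
\begin{equation}\label{GH}
\partial_sG\ge m,\qquad\|G\|_{C^2}\le C,\qquad\|H\|_{C^2}=o(1),\qquad G=p-\cT(s)+O(|r|)+o(1).
\end{equation}

For a state $\zeta$ with $|\zeta-e_\eps|\le\rho_0$, where $\rho_0$ is small and fixed, define $y_1=(s_1,r_1)$ by the same formula with $Z=\zeta-(0,a)$. Then $s_1=p-\cT_\infty+O(|\zeta-e_\eps|)+o(1)<S$. Put $y_{k+1}=(s_{k+1},r_{k+1})=\Psi(y_k)$ for as long as $y_k\in\cD$. Thus $y_k$ represents $P_\alpha^k(\zeta)$, and $r_k=o(1)$ uniformly in $k$.

The next lemma is a bounded distortion estimate of Denjoy type. It is what makes the smallness of $\eps$ independent of $n$.

\begin{lem}\label{dist}
For small $\rho_0$ there is a constant $L$ such that the following holds for all small $\eps$ and all $k\ge1$. If $y_1,\dots,y_k\in\cD$, then
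\[
s_1>s_2>\dots>s_{k+1},\qquad\sum_{i=1}^k|y_{i+1}-y_i|\le L,\qquad\Big\|\frac{\partial y_i}{\partial\zeta}\Big\|\le L\quad(1\le i\le k+1).
\]
\end{lem}

\begin{proof}
Call $\xi_r/\xi_s\in\R^2$ the slope of a vector $(\xi_s,\xi_r)$. Fix $b>0$ with $b\,|\partial_rG|\le m/2$, and let $\mathcal C$ be the cone of vectors whose slope has norm at most $b$. By \eqref{GH}, for small $\eps$, any average of derivatives of $\Psi$ over $\cD$ maps $\mathcal C$ into itself. It multiplies the $s$-component of a vector in $\mathcal C$ by a factor in $[m/2,C]$. Its action on slopes,
\[
\omega\mapsto\frac{\partial_sH+\partial_rH\,\omega}{\partial_sG+\partial_rG\cdot\omega},
\]
has Lipschitz constant at most $1/2$.

Put $\Delta_i=y_{i+1}-y_i$. We have
\[
s_2-s_1=\cT_\infty-\cT(s_1)+O(\rho_0)+o(1)\le-d_0,\qquad d_0:=\tfrac12\big(\cT(S)-\cT_\infty\big)>0,
\]
while $r_2-r_1=o(1)$. So $\Delta_1\in\mathcal C$. For $i<k$ we have $\Delta_{i+1}=B_i\Delta_i$, where $B_i$ is the average of $D\Psi$ over the segment $[y_i,y_{i+1}]\subset\cD$. Hence $\Delta_1,\dots,\Delta_k$ lie in $\mathcal C$ and have negative $s$-components. This gives the monotonicity, and also
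\[
\sum_{i=1}^k|\Delta_i|\le C(s_1-s_{k+1})\le C .
\]

Now let $\xi_1\in\mathcal C$ and $\xi_{i+1}=D\Psi(y_i)\xi_i$. Let $\omega_i$ and $\hat\omega_i$ be the slopes of $\xi_i$ and $\Delta_i$. Since $\|B_i-D\Psi(y_i)\|\le C|\Delta_i|$,
\[
|\omega_{i+1}-\hat\omega_{i+1}|\le\tfrac12|\omega_i-\hat\omega_i|+C|\Delta_i|\qquad(i<k).
\]
So $\sum_{i\leq k}|\omega_i-\hat\omega_i|\le C$. At step $i$, the logarithms of the factors multiplying the $s$-components of $\xi_i$ and $\Delta_i$ differ by at most $C(|\omega_i-\hat\omega_i|+|\Delta_i|)$. Summing these differences gives
\[
\frac{|\xi_i|}{|\xi_1|}\le C\,\frac{|\Delta_i|}{|\Delta_1|}\le\frac{C}{d_0}\qquad(i\le k).
\]
One more step costs a bounded factor. The fixed cone $\mathcal C$ contains a basis of $\R^3$, and $\partial y_1/\partial\zeta$ is bounded. The last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
\textbf{Choice of the periods.} Consider first the orbit of the rest state, $\zeta=e_\eps$. For $n\ge2$, let $\mathcal P_n$ be the set of $p\in[p_-,p_+]$ for which $s_1,\dots,s_{n-1}$ are defined and greater than $\sigma$. This set is relatively open. It does not contain $p_-$, where $s_1=s_*-1+o(1)$. It does contain $p_+$, because there $s_1>\bar s$, and $\bar s\le s_k\le S$ implies
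\[
s_{k+1}\ge p_+-\cT(\bar s)-o(1)>\bar s .
\]

Let $p_n$ be the largest point of $[p_-,p_+]\setminus\mathcal P_n$. It is a limit of points of $\mathcal P_n$. So at $p=p_n$ we have $s_k\ge\sigma$ for all $k\le n-1$, with equality for some $k$. By the monotonicity in Lemma~\ref{dist},
\begin{equation}\label{hit}
s_1>\dots>s_{n-1}=\sigma\qquad\text{at }p=p_n .
\end{equation}
By \eqref{sigma} and \eqref{GH}, $s_n<\sigma$ for $p$ near $p_n$. Hence $p_{n+1}>p_n$. Put $p_1=p_-$, which is less than $p_2$ by \eqref{hit}, and put $p_\infty=\lim p_n$. Define
\[
\alpha^{(n)}=\theta(-2)+t_\eps+\sqrt\eps\,p_n\qquad(1\le n\le\infty).
\]
By Lemma~\ref{incoming}, all these numbers lie in $(9-\eta,9+\eta)$ for small $\eps$.

\medskip\noindent\textbf{The run of spikes.} Let $\mathcal O$ be the closed ball around $e_\eps$ of a small radius $\rho\le\min(\rho_0,\delta/(2L))$, independent of $n$ and $\eps$. Let $n\ge2$ and $p=p_n$. We claim that $y_1,\dots,y_{n-1}\in\cD$ for every $\zeta\in\mathcal O$. Suppose that $k\le n-1$ and that $y_1,\dots,y_{k-1}\in\cD$ throughout $\mathcal O$. Then $\|\partial y_k/\partial\zeta\|\le L$ on $\mathcal O$; for $k=1$ this holds after enlarging $L$ once if necessary. So $|s_k(\zeta)-s_k(e_\eps)|\le\delta/2$. By \eqref{hit} and monotonicity, $\sigma-\delta/2\le s_k(\zeta)<S$. Since $r_k=o(1)$, the claim follows by induction.

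By Lemma~\ref{return}, the first $n$ kicks therefore produce one spike each. Moreover $|s_{n-1}-\sigma|\le\delta/2$. By \eqref{sigma} and \eqref{GH}, the phase $s_n$ lies in the fixed compact interval
\[
\mathcal K=\big[\,p_--\cT(\sigma-\delta)-1,\ s_*-\tfrac12\,\big].
\]
For $n=1$ and $p=p_1$ the same conclusions hold, because $s_1=s_*-1+O(\rho)+o(1)$.

\medskip\noindent\textbf{The reset.} The next kick places the cell at $Z(s_n)+o(1)$. By Proposition~\ref{delay}(ii), a fixed compact neighborhood of $Z(\mathcal K)$ lies in the basin of the hyperbolic sink $e$ of the limit system. For small $\eps$, solutions of \eqref{resc} from this neighborhood therefore stay in a fixed bounded set. They converge exponentially to $e_\eps$, and their derivatives with respect to the initial point decay exponentially, uniformly in $\eps$. In particular there is no spike, and the loop has amplitude $O(\sqrt\eps)$ in the original variables.

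The rescaled time until the following kick is $\alpha/\sqrt\eps$, which tends to infinity. Combining this with Lemma~\ref{dist}, we obtain
\[
P_\alpha^{n+1}(\zeta)=e_\eps+o(1),\qquad DP_\alpha^{n+1}(\zeta)=o(1)\qquad(\zeta\in\mathcal O,\ \alpha=\alpha^{(n)}),
\]
uniformly in $n$. So for all small $\eps$ and every $n$, the map $P_\alpha^{n+1}$ is a contraction of $\mathcal O$ into its interior, and every orbit starting in $\mathcal O$ has pattern $n^1$. For fixed $\eps$ and $n$, these properties persist when $\alpha$ varies in an open interval around $\alpha^{(n)}$. Since $e_\eps\in\mathcal O$, this proves (a).

\medskip\noindent\textbf{The limiting period.} For every $n\ge2$ we have $p_\infty\in(p_n,p_+]\subset\mathcal P_n$. So at $p=p_\infty$ the orbit of the rest state stays in $\cD$, and every kick produces a spike. By Lemma~\ref{dist}, $\sum_k|y_{k+1}-y_k|<\infty$. Hence $y_k$ converges to a fixed point of $\Psi$, which represents a fixed point of $P_\alpha$. This proves (b).
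\end{proof}

\section{Conclusion / future work}\label{sec:concl}

Under \eqref{H} and for small $\eps$, the periodic wave exists and its first cell is locally stable when $\alpha>\alpha_*$. The wave attracts every solution of the chain when $\alpha>\alpha_c$, and this second threshold is optimal. For $A<4$ the two thresholds differ, because a canard along the middle branch takes longer than an ordinary spike. In the scaling \eqref{scal}, the delay near the fold produces stable MMOs with any number of spikes before the reset.

Several questions remain. We have not treated the borderline kick size $A=4$, and we give no numerical value for $\eps_0$. The convergence rate in Theorem~\ref{T1} is the same for all cells, but the constants depend on $j$, so stability uniform along the infinite chain is not established here. Theorem~\ref{T3} does not describe the dynamics between the intervals it constructs, and it does not cover $c$ and $A$ fixed independently of $\eps$. Finally, the downstream filtering of long MMOs observed in \cite{AM} is still a numerical finding.

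\end{document}
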